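# Nonstationary cluster points of globally convergent conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** For nonconvex functions, the standard convergence theorems for conjugate gradient methods conclude that $\liminf\|g_k\|=0$. We show that this lower limit cannot be replaced by a limit. Consider the methods whose direction depends only on the last $m+1$ iterates and gradients and which reduce to linear conjugate gradients on convex quadratics. They include the classical, hybrid and limited-memory formulae, without periodic or angle-based restarts. For each $m$ we construct one coercive polynomial on which all of them, with global exact line search, have nonstationary cluster points. On a second, infinitely differentiable function, the same happens when each step is the first local minimizer and satisfies the strong Wolfe conditions with any decrease constant at most $1/2$. A third example treats the spectral HS-CD method with its Armijo-type backtracking. In the positive direction, the gradients tend to zero for nonnegative parameters and Powell's restart test, provided that every step is a global line minimizer and satisfies the Armijo condition with a constant above the restart threshold.

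**KEYWORDS:** unconstrained optimization, global convergence, spectral conjugate gradient, counterexample

## INTRODUCTION

Conjugate gradient methods are a standard choice for large unconstrained problems, and a new formula is usually justified by a global convergence theorem. This paper asks whether such theorems can say that every cluster point of the iterates is stationary.

Let $f:R^n\to R$ be continuously differentiable and write $g_k=\nabla f(x_k)$. A spectral conjugate gradient method for minimizing $f$ has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}.\tag{1}$$

The classical methods have $\theta_k=1$. With $y_k=g_k-g_{k-1}$, the Hestenes-Stiefel$^{1}$, Fletcher-Reeves$^{2}$ and conjugate descent parameters are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_k}{d_{k-1}^Ty_k},\qquad \beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}}.$$

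The PRP, LS, DY and many other formulae are surveyed in Ref. 3. An exact line search takes either the global minimizer or the first local minimizer of $f$ on the search ray. The strong Wolfe search requires

$$f(x_{k+1})\leqslant f(x_k)+\delta\alpha_kg_k^Td_k,\tag{2}$$

$$|g_{k+1}^Td_k|\leqslant\sigma|g_k^Td_k|.\tag{3}$$

Zoutendijk$^{4}$ proved that the FR method with exact line search satisfies

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{4}$$

The same conclusion was obtained under Wolfe-type searches by Al-Baali$^{5}$ for FR, by Gilbert and Nocedal$^{6}$ for truncated PRP and HS, by Dai and Yuan$^{7}$, and by Hager and Zhang$^{8}$. Zhang et al$^{9}$ proved (4) for a modified FR method with an Armijo-type search. Ghanbari et al$^{10}$ used that search in a spectral HS-CD method, and their convergence theorem also asserts (4).

For a bounded sequence, (4) says that some cluster point is stationary. All cluster points are stationary exactly when

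$$\lim_{k\to\infty}\|g_k\|=0.\tag{5}$$

Steepest descent satisfies (5), and the gap between (4) and (5) has long been noted for conjugate gradient methods$^{11}$. Grippo and Lucidi$^{12}$ obtained (5) for PRP by designing a special line search. To our knowledge, it has not been decided whether the theorems of Refs. 4–10 hold with (5).

The known counterexamples do not decide this. Powell$^{13}$ showed that the untruncated PRP method can cycle. Dai$^{14}$ and Mascarenhas$^{15}$ obtained polynomial examples for BFGS, and Diao$^{16}$ has recently treated BFGS-type methods with arbitrary strong Wolfe constants. These examples violate (4) itself, so they cannot apply to a method for which (4) is a theorem.

In this paper we show that (5) fails for the methods of Refs. 4–9 and for the HS-CD method of Ref. 10. With exact steps, one function defeats every formula with a given finite memory that reduces to linear conjugate gradients on quadratics. For global line minimization, this function is a polynomial.

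We borrow from Refs. 13–15 the plan of prescribing an asymptotically periodic orbit and then interpolating. We also use the classical representation of the direction as a sum of inverted gradients$^{1}$, which underlies the jamming observed by Powell$^{17}$. The new step is to replace a small gradient by several orthogonal gradients, one of them large, without changing any later direction.

The next section describes the algorithms and proves four lemmas. We then give the three examples and a positive theorem, which shows that the line search properties of the first two examples cannot be combined.

## ALGORITHMS AND LEMMAS

We use the customary assumptions. Every coercive $C^2$ function satisfies both.

Assumption 1: the set $\Omega=\{x: f(x)\leqslant f(x_1)\}$ is bounded.

Assumption 2: $\nabla f$ is Lipschitz continuous, with constant $L$, on a neighbourhood of $\Omega$.

As in (4) and (5), the stopping tolerance is zero throughout.

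**Algorithm 1 (Conjugate gradient method with memory $m\geqslant1$)**

Step 1: Choose $x_1$. Set $d_1=-g_1$ and $k=1$.

Step 2: Find $x_{k+1}=x_k+\alpha_kd_k$ by an exact line search and increase $k$ by one.

Step 3: Compute $d_k$, up to a positive factor, as a function of the list $(x_i,g_i)$, $\max\{1,k-m\}\leqslant i\leqslant k$. Go to Step 2.

The function in Step 3 may not depend on $f$ or $k$ in any other way. The only further requirement is that the algorithm reproduce the linear conjugate gradient iterates on every strictly convex quadratic.

Under exact searches, the HS, FR, CD, PRP, LS, DY and Hager-Zhang methods have this form with $m=1$. So do their usual truncations and hybrids, with or without Powell's restart test (20). Limited-memory BFGS$^{18}$ with $m$ stored pairs and a scalar initial matrix also has this form.

**Algorithm 2 (Spectral HS-CD method$^{10}$)**

Step 1: Choose $x_1$, constants $\delta_1,\rho\in(0,1)$ and $\delta_2>0$. Set $k=1$.

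Step 2: Compute $d_k$ by (1) with $\theta_k=1-g_k^Td_{k-1}/g_{k-1}^Td_{k-1}$. Take $\beta_k=\beta_k^{\rm HS}$ if $g_k^Td_{k-1}>0$, and $\beta_k=\beta_k^{\rm CD}$ otherwise.

Step 3: Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)\leqslant f(x_k)+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2.\tag{6}$$

Step 4: Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 2.

While only the CD branch is taken, Algorithm 2 coincides with the modified FR method$^{9}$.

For $v\ne0$ write $v^\dagger=v/\|v\|^2$. We call a sequence of nonzero vectors $g_1,g_2,\dots$ an *$m$-sequence* if the sums $p_k=-(g_1^\dagger+\dots+g_k^\dagger)$ satisfy

$$g_k^Tp_i=0\qquad\text{for }\max\{1,k-m-1\}\leqslant i<k.\tag{7}$$

In this case $g_k^Tp_k=-1$, the norms $\|p_k\|$ increase, and any $m+1$ consecutive $g_k$ are mutually orthogonal. The vector $\|g_k\|^2p_k$ is the FR direction.

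**Lemma 1** *Let $g_k$ be an $m$-sequence, let $x_{k+1}=x_k+a_kp_k$ with $a_k>0$, and let $\nabla f(x_k)=g_k$ for all $k$. If Algorithm 1 with memory $m$ has generated $x_1,\dots,x_k$, then $d_k$ is a positive multiple of $p_k$.*

*Proof:* Put $l=\max\{1,k-m-1\}$, $\bar g_l=-p_l^\dagger$, and $\bar g_i=g_i$ for $l<i\leqslant k$. By (7) these vectors are mutually orthogonal, and $p_i=-(\bar g_l^\dagger+\dots+\bar g_i^\dagger)$. Hence, for $l\leqslant i,j<k$, the product $(\bar g_{i+1}-\bar g_i)^Tp_j$ is $1$ if $i=j$ and $0$ otherwise.

Let $S$ be the orthogonal projector onto $\{p_l,\dots,p_{k-1}\}^\perp$. The matrix

$$S+\sum_{i=l}^{k-1}a_i^{-1}(\bar g_{i+1}-\bar g_i)(\bar g_{i+1}-\bar g_i)^T$$

is positive definite and maps $a_ip_i$ to $\bar g_{i+1}-\bar g_i$. Take a quadratic with this Hessian and with gradient $\bar g_l$ at $x_l$. Linear conjugate gradients started at $x_l$ visits $x_l,\dots,x_k$ and then moves along $p_k$. Step 3 receives the same list at $x_k$ for this quadratic as for $f$, so it returns the same direction. □

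**Lemma 2** *Let $h=2m+3$, $N=2h$ and $r=1/4$. There is an $N$-periodic sequence of unit vectors $e_j$ spanning a space $E$ of dimension $h$ such that:*

*(a) $e_i^Te_j$ depends only on $|i-j|$ and equals $r^{|i-j|}$ when $|i-j|\leqslant m+1$;*

*(b) the $e_j$ are the successive edge vectors of a simple closed polygon, and the line through any edge meets the polygon only in that edge.*

*For $m=1$, properties (a) and (b) can also be achieved with $\dim E=3$, $N=8$ and $r=\sqrt2-1$.*

*Proof:* Define $c(l)=r^{|l|}$ for $|l|\leqslant m+1$, and extend it by $c(l+h)=-c(l)$. The symmetric matrix $(c(i-j))_{0\leqslant i,j<h}$ has unit diagonal and is strictly diagonally dominant. It is therefore the Gram matrix of a basis $e_0,\dots,e_{h-1}$. Put $e_{j+h}=-e_j$. Then (a) holds. The polygon runs along edges of the parallelotope spanned by this basis and visits $2h$ distinct vertices, which gives (b).

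For the last assertion take

$$e_j=\left(\sqrt{1-r^2}\cos\tfrac{j\pi}4,\ \sqrt{1-r^2}\sin\tfrac{j\pi}4,\ (-1)^jr\right).$$

Then $e_0^Te_1=r$ and $e_0^Te_2=r^2$, and the polygon projects bijectively onto a regular octagon. □

Put

$$\gamma=\frac1{1-r^2},\qquad b_j=\gamma(e_j-re_{j-1}),\qquad G_j=-r^jb_j,\qquad P_j=r^{-j}e_j.$$

Property (a) gives

$$\|b_j\|^2=\gamma,\quad b_j^Te_j=1,\quad b_j^Te_i=0\ \ (j-m-1\leqslant i<j),\quad P_j=P_{j-1}-G_j^\dagger.\tag{8}$$

**Lemma 3** *(a) Let $g$ and $u$ be nonzero and orthogonal, and put*

$$g'=g-\|g\|^2u^\dagger,\qquad g''=g+u.$$

*Then $g'\perp g''$ and $(g')^\dagger+(g'')^\dagger=g^\dagger$. We call the ordered pair $g',g''$ the splitting of $g$ by $u$.*

*(b) Let $W_j$ be subspaces orthogonal to $E$, with $W_i\perp W_j$ for $0<|i-j|\leqslant m$. For each $j>J$, let block $j$ be a finite list of nonzero, mutually orthogonal vectors $g\in\operatorname{span}(G_j)+W_j$ with $\sum g^\dagger=G_j^\dagger$. Then $-P_J^\dagger$, followed by the blocks in order, is an $m$-sequence, and $p_k=P_j$ at the end of block $j$. Each vector in block $j$ is orthogonal to all earlier $p_i$ from $P_{\max\{J,j-m-1\}}$ onwards.*

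*Proof:* (a) Orthogonality is immediate. Moreover,

$$(g')^\dagger=\frac{\|u\|^2g^\dagger-u}{\|g\|^2+\|u\|^2},\qquad (g'')^\dagger=\frac{\|g\|^2g^\dagger+u}{\|g\|^2+\|u\|^2}.$$

(b) The values of $p_k$ at the ends of the blocks follow from (8). Also by (8), a vector in block $j$ is orthogonal to $P_{j-m-1},\dots,P_{j-1}$ and to the $m$ preceding blocks. It is orthogonal to the earlier members of its own block as well. The $p_i$ in question are linear combinations of these vectors. This proves the last assertion, which implies (7). □

**Lemma 4** *Let $X_a(\tau)$ be finitely many polynomial curves in $R^n$ whose images remain pairwise disjoint for complex $\tau$. Suppose that there are real linear functions $z_a$ with $z_a(X_a(\tau))=\tau$. Let $g_a(\tau)\in R^n$ and $F_a(\tau)\in R$ be polynomial in $\tau$, with $F_a'=g_a^TX_a'$ and $F_a(\tau)\to+\infty$ as $\tau\to\pm\infty$. Then there are real polynomials $\phi$ and $\Pi\geqslant0$ such that:*

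*(a) for every $K$, the function $\phi+K\Pi$ has value $F_a(\tau)$ and gradient $g_a(\tau)$ at $X_a(\tau)$;*

*(b) the real zeros of $\Pi$ are the points $X_a(\tau)$ with $\tau$ real, and the kernel of $\nabla^2\Pi(X_a(0))$ is spanned by $X_a'(0)$;*

*(c) $\phi+\Pi$ is coercive.*

*Proof:* Put $R_a(x)=x-X_a(z_a(x))$, and let $I_a$ be the ideal of real polynomials generated by its components. Since $F_a'=g_a^TX_a'$, the polynomial

$$\phi_a(x)=F_a(z_a(x))+g_a(z_a(x))^TR_a(x)$$

has the required values and gradients on curve $a$.

For $a\ne a'$, the ideals $I_a$ and $I_{a'}$ have no common complex zero. Hilbert's Nullstellensatz, followed by taking real parts, gives $1\in I_a+I_{a'}$. Thus the ideals $I_a^2$ are also pairwise comaximal. The Chinese remainder theorem gives $\phi$ with $\phi-\phi_a\in I_a^2$ for every $a$.

Let $w=1+\|x\|^2$ and $\Pi=K_0w^{D}\prod_a\|R_a\|^2$, where $K_0>0$ and $D$ is a positive integer. Then (a) holds. So does (b), because the kernel of the Jacobian of $R_a$ at $X_a(0)$ is spanned by $X_a'(0)$.

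Each fixed element of $I_a$ is bounded in modulus by $\|R_a\|$ times a constant times a power of $w$. Apply this to the identities expressing $1\in I_a+I_{a'}$, and to $\phi-F_a(z_a)\in I_a$. If $a$ minimizes $\|R_a(x)\|$ at the point $x$, we obtain

$$\prod_{a'}\|R_{a'}\|^2\geqslant c\,w^{-D_1}\|R_a\|^2,\qquad \phi\geqslant F_a(z_a)-1-Cw^{D_1}\|R_a\|^2,$$

with positive constants $c,C,D_1$ independent of $x$. For large $D$ and $K_0$ it follows that

$$\phi+\Pi\geqslant F_a(z_a)+\|R_a\|^2-1.$$

Since $x=X_a(z_a)+R_a$, this proves (c). □

We shall also use the following partition of unity. For a simple closed polygon with vertices $X_v$, there are smooth, compactly supported functions $\psi_v\geqslant0$ that sum to $1$ near the polygon, such that $\psi_v$ vanishes near every edge not ending at $X_v$. Indeed, the complements of these unions of edges form an open cover of the polygon. Note that $\psi_v=1$ near $X_v$.

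## GLOBAL CONVERGENCE PROPERTY

**Theorem 1** *Let $m\geqslant1$ and $n=2m+4$; if $m=1$, one may also take $n=4$. There are $f\in C^\infty(R^n)$, equal to $\|x\|^2$ outside a ball, and $x_1\in R^n$ with the following properties. All versions of Algorithm 1 with memory $m$ that take the first local minimizer on each ray generate the same sequence. On each segment $[x_k,x_{k+1}]$, the function $f$ is a strictly convex quadratic, so (2) and (3) hold for all $\delta\leqslant1/2$ and $\sigma\geqslant0$. Nevertheless, $\|g_k\|\geqslant1$ for infinitely many $k$.*

*Proof:* We first construct the orbit. Write $R^n=E\oplus\operatorname{span}(u)$, where $u$ is a unit vector orthogonal to $E$. Let $J\equiv1\pmod N$ be large.

If $N$ divides $j$, let block $j$ be the splitting of $G_j$ by $u$. Otherwise let it consist of $G_j$ alone. Regard $-P_J^\dagger$ as block $J$. Lemma 3 gives an $m$-sequence. We call the indices $k$ with $g_k=G_j+u$ *special*. At these indices $\|g_k\|\geqslant1$, while every other gradient in block $j$ is $O(r^j)$.

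Since $\dim E\geqslant3$, there is a vector $\xi=\sum_{l=0}^{N-1}\xi_le_l$ lying in none of the planes $\operatorname{span}(e_{l-1},e_l)$. If $j=iN+l$ with $0\leqslant l<N$, we say that block $j$ belongs to round $i$, and we put

$$\ell_j=1-\frac{\xi_l}{i(i+1)}>0.$$

Let $a_k=r^j\ell_j$ in an unsplit block, and $a_k=r^j\ell_j/2$ for both members of a split block. Set $x_{k+1}=x_k+a_kp_k$. An unsplit block contributes the step $\ell_je_j$. A split block contributes the two steps $\ell_je_j/2+O(r^j)$ and $\ell_je_j/2$.

The steps of round $i$ therefore add up to $-\xi/(i(i+1))+O(r^{iN})$. Let $X_v$ run over the vertices of the polygon of Lemma 2, with the midpoint of edge $0$ added as a further vertex $X_*$. After a translation of the orbit, the iterate of type $v$ in round $i$ is

$$x_k=X_v+\frac\xi i+\frac{\zeta_v}{i(i+1)}+O(r^{iN})\tag{9}$$

for fixed vectors $\zeta_v\in E$. The special iterates are those of type $*$.

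Next we define local models. Put $f_k=\frac12\sum_{l\geqslant k}a_l$ and

$$Q_k(x)=f_k+g_k^T(x-x_k)+\tfrac12(x-x_k)^TB_k(x-x_k),$$

where $B_1=g_1g_1^T/a_1$ and

$$B_k=\frac{p_{k-1}^\dagger(p_{k-1}^\dagger)^T}{a_{k-1}}+\left(\frac1{a_k}-\frac1{a_{k-1}}\right)g_kg_k^T\qquad(k\geqslant2).$$

Since $p_{k-1}^Tp_k=\|p_{k-1}\|^2$, we have $p_{k-1}^TB_kp_{k-1}=1/a_{k-1}$ and $p_k^TB_kp_k=1/a_k$. Hence

$$Q_k(x_k+\lambda a_kp_k)=Q_{k+1}(x_k+\lambda a_kp_k)=f_{k+1}+\tfrac12a_k(1-\lambda)^2.\tag{10}$$

At a special index $a_k=a_{k-1}$, so the second term of $B_k$ vanishes. It follows that $B_k=O(r^{iN})$ throughout round $i$. Put $\tilde Q_k=Q_k-u^Tx$ if $k$ is special, and $\tilde Q_k=Q_k$ otherwise. By (9), $u^Tx_k=O(r^{iN})$, so all coefficients of $\tilde Q_k$ are $O(r^{iN})$.

It remains to join the models. Choose a linear function $\pi_v$ with $\pi_v(\xi)=1$ that vanishes on the directions of the two edges at $X_v$. On the segments of the orbit that meet at an iterate $x_k$ of type $v$, we have $\pi_v(x-x_k)=O(r^{iN})$. By (9), the numbers $\pi_v(x_k)$ for a fixed type $v$ decrease, with gaps $(1+o(1))i^{-2}$.

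Let $\chi$ be smooth, equal to $1$ near $0$, and supported in $[-1,1]$. Put $\chi_k(x)=\chi(i^3\pi_v(x-x_k))$. For large $J$, the function $\chi_k$ equals $1$ near the segments at $x_k$, and cutoffs of the same type have disjoint supports. With $v(k)$ the type of $x_k$, define

$$f(x)=\psi_*(x)\,u^Tx+\sum_k\psi_{v(k)}(x)\chi_k(x)\tilde Q_k(x)+f_\infty(x).$$

Here $f_\infty$ is smooth, vanishes near the orbit, and equals $\|x\|^2$ outside a ball.

Every fixed derivative of a term from round $i$ is bounded by a constant times $r^{iN}$ times a power of $i$. Thus $f\in C^\infty$. Near $x_k$ we have $f=Q_k$, so $\nabla f(x_k)=g_k$. On $[x_k,x_{k+1}]$, and slightly beyond it, $f$ is a convex combination of $Q_k$ and $Q_{k+1}$ and is therefore given by (10). Hence $x_{k+1}$ is the first local minimizer on the ray. Lemma 1 and induction complete the proof. □

The function just constructed is not analytic. For analytic functions, bounded descent sequences converge to a single point under suitable angle and decrease conditions$^{19}$. The next theorem shows that analyticity does not ensure (5) for conjugate gradient methods, even when every line is minimized globally.

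**Theorem 2** *Let $m\geqslant1$ and $n=10m+15$. There are a coercive polynomial $f$ on $R^n$ and $x_1\in R^n$ with the following properties. All versions of Algorithm 1 with memory $m$ and global line minimization generate the same sequence. Every line search has a unique global minimizer, and $\|g_k\|\geqslant1$ for $k=4,7,10,\dots$.*

*Proof:* Take $h=2m+3$, $N=2h$ and $r=1/4$ in Lemma 2. Put $q=1/2$, so that $q^2=r$.

*Step 1: the orbit.* Write $R^n$ as an orthogonal sum $E\oplus U\oplus V$ with $\dim U=\dim V=N$. Choose bases $u_j$ of $U$ and $v_j$ of $V$ consisting of unit vectors, indexed modulo $N$, with

$$u_j^Tu_{j+h}=-q^h,\qquad v_j^Tv_{j+h}=-r^h,$$

and with all other pairs of distinct basis vectors orthogonal. Summation over periods gives

$$\sum_{i\geqslant1}q^iu_j^Tu_{j+i}=\sum_{i\geqslant1}r^iv_j^Tv_{j+i}=0,\qquad \sum_{i\geqslant1}q^{3i}u_j^Tu_{j+i}=-\eta,\tag{11}$$

where $\eta=(q^{4h}-q^{6h})/(1-q^{6h})\in(0,1/3)$.

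For a parameter $\tau$, write $t=\tau^2$ and $H=-tb_j+\tau u_j$. Define

$$\begin{aligned}
g_{j,1}&=-tb_j-\gamma\tau^3u_j,& s_{j,1}&=e_j+\tau u_j+\gamma rt\,e_{j-1},\\
g_{j,2}&=H-(t+\gamma t^2)v_j,& s_{j,2}&=e_j+t(s_{j,1}+v_j),\\
g_{j,3}&=H+v_j,& s_{j,3}&=e_j.
\end{aligned}\tag{12}$$

At $\tau=q^j$, the vectors $g_{j,1},g_{j,2},g_{j,3}$ arise by splitting $G_j$ by $\tau u_j$ and then splitting the second piece, $H$, by $v_j$. We take them as block $j$ in Lemma 3, with $W_j=\operatorname{span}(u_j,v_j)$.

The three corresponding vectors $p_k$ are $P_j+H^\dagger$, $P_j+g_{j,3}^\dagger$ and $P_j$. Multiplying them by the positive numbers $\|H\|^2$, $t\|g_{j,3}\|^2$ and $t$ gives $s_{j,1}$, $s_{j,2}$ and $s_{j,3}$, respectively.

Choose $C_j\in E$ with $C_{j+1}=C_j+3e_j$, and put

$$D_j(\tau)=s_{j,1}+s_{j,2}+s_{j,3}-3e_j=(\tau+\tau^3)u_j+t(e_j+v_j)+\gamma r(t+t^2)e_{j-1}.$$

Define

$$X_{j,1}(\tau)=C_j-\sum_{i\geqslant0}D_{j+i}(q^i\tau),\qquad X_{j,2}=X_{j,1}+s_{j,1},\qquad X_{j,3}=X_{j,2}+s_{j,2}.$$

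These are polynomial curves, periodic in $j$, and

$$X_{j,3}(\tau)+s_{j,3}=X_{j+1,1}(q\tau).\tag{13}$$

For the starting point we add the curve $X_0(\tau)=X_{0,3}(\tau)+e_0/2$, with prescribed gradient $g_0(\tau)=-te_0$.

Let $J$ be a large multiple of $N$. The orbit is $x_1=X_0(q^J)$, followed by $X_{j,1}(q^j)$, $X_{j,2}(q^j)$, $X_{j,3}(q^j)$ for $j=J+1,J+2,\dots$. Since $g_0(q^J)=-P_J^\dagger$, the prescribed gradients form an $m$-sequence. Each step is a positive multiple of $p_k$, and $\|g_{j,3}\|\geqslant1$.

*Step 2: the function values.* From (11),

$$\begin{gathered}
u_j^TX_{j,3}=\eta\tau^3,\qquad u_j^TX_{j,2}=(\eta-1)\tau^3,\qquad u_j^TX_{j,1}=(\eta-1)\tau^3-\tau,\\
v_j^TX_{j,3}=0,\qquad v_j^TX_{j,2}=v_j^TX_{j,1}=-t.
\end{gathered}\tag{14}$$

By Lemma 2(a), the series $\sum_{i\geqslant0}r^ib_j^Te_{j+i}$ telescopes to $\gamma$. Hence, up to additive constants,

$$b_j^TX_{j,3}=-At-Bt^2,\qquad b_j^TX_{j,2}=b_j^TX_{j,1}=-(A+1)t-Bt^2,$$

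where

$$A=r^2\gamma(1+\gamma),\qquad B=\gamma r^3\sum_{i\geqslant0}r^{2i}b_j^Te_{j+i}\geqslant\gamma r^3\left(1-\frac{\sqrt\gamma}{15}\right)>0.$$

The integrals $F_a(\tau)=\int_0^\tau g_{j,a}^T\,dX_{j,a}$ are therefore independent of $j$, and

$$\begin{aligned}
F_1&=\tfrac14(2A+2+\gamma)t^2+\left(\tfrac23B+\tfrac12\gamma(1-\eta)\right)t^3,\\
F_2&=\tfrac14(2A+1+3\eta)t^2+\left(\tfrac23B+\tfrac13\gamma\right)t^3,\\
F_3&=\tfrac14(2A+3\eta)t^2+\tfrac23Bt^3.
\end{aligned}$$

On the starting curve we prescribe $F_0=1+\int_0^\tau g_0^T\,dX_0$. This is a cubic in $t$ with leading coefficient $\frac23\gamma r^3\sum_{i\geqslant0}r^{2i}e_0^Te_i>0$. Thus all four polynomials tend to $+\infty$ as $\tau\to\pm\infty$.

Since $2A(1-r^2)=2r^2(1+\gamma)$, we have

$$2A+2+\gamma>2A+1+3\eta>2A+3\eta>r^2(2A+2+\gamma).$$

Consequently there are constants $c,C>0$ such that the prescribed values $f_k$ satisfy

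$$f_k-f_{k+1}\geqslant ct^2,\qquad 0<f_{k+1}\leqslant Ct^2\tag{15}$$

whenever $k$ belongs to a block $j$ with $t=r^j$ small enough.

*Step 3: interpolation.* In the chosen basis of $U$, the coordinates of $X_{j,a}(\tau)$ along $u_{j+1}$ and $u_{j+2}$ are

$$-\frac{q^i\tau}{1-q^N}-\frac{q^{3i}\tau^3}{1-q^{3N}},\qquad i=1,2.\tag{16}$$

These are independent combinations of $\tau$ and $\tau^3$. Hence $\tau$ is a linear function of the point on each curve, including $X_0$.

To check disjointness for complex $\tau$, use (13) to reparametrize the curves and arrange them in $N$ groups. Group $j$ consists of $X_{j,1}$, $X_{j,1}+s_{j,1}$ and $X_{j,1}-e_{j-1}$. Group $1$ also contains $X_{1,1}-e_0/2$.

Every curve of group $j$ has $V$-component $-\tau^2\sum_{i\geqslant0}r^iv_{j+i}$. The largest coordinate of this sum is along $v_j$, so the sums for different groups are not parallel. Curves of different groups could therefore meet only when both parameters vanish. But their points at $\tau=0$ are distinct points of the polygon with vertices $C_j$.

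If two curves of the same group meet, their parameters have the same square $t$. The $E$-component of $X_{j,1}$ depends only on $t$. The $E$-components of the possible offsets are $0$, $e_j+\gamma rte_{j-1}$, $-e_{j-1}$ and $-e_{j-1}/2$, and these are distinct. Thus the curves are disjoint.

Lemma 4 now gives $\phi$ and $\Pi$. For every $K\geqslant1$, the polynomial $f=\phi+K\Pi$ is coercive and has the prescribed values and gradients.

*Step 4: the choice of $K$.* Let $T_j=\operatorname{span}(e_{j-1},e_j,u_j,v_j)$. Consider the four points $C_j+le_j$, $0\leqslant l\leqslant3$. By (13) and (16), the tangents of the curves through them do not lie in $T_j$. By Lemma 4(b), there are open balls about these points, of radius at most $1/4$, on which the restriction of $\nabla^2\Pi$ to $T_j$ is uniformly positive definite.

Fix $M>\max\{8/c,\,8C\}$. For large $K$,

$$f(z)\geqslant f(x)+\nabla f(x)^T(z-x)+\tfrac M2\|z-x\|^2\tag{17}$$

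whenever $x$ and $z$ lie in the same ball and $z-x\in T_j$.

The curves meet $E$ only at $\tau=0$. By Lemma 2(b), the zeros of $\Pi$ on the line $C_j+Re_j$ are the four centres and possibly $X_0(0)$, where $\phi=1$. So $\Pi$ is positive on the compact set of points of this line that lie outside the balls and satisfy $\phi+\Pi\leqslant1/2$. After increasing $K$, we have $f\geqslant1/2$ on the line outside the balls. By periodicity, one value of $K$ serves all $j$. We fix it.

*Step 5: the line searches.* The three search lines of block $j$ lie in one translate of $T_j$, which also contains the first iterate of block $j+1$. As $j\to\infty$ within a residue class modulo $N$, these lines converge to $C_j+Re_j$, and the four iterates converge to the four centres.

By coercivity and compactness, for large $j$ every point of these lines with $f\leqslant1/4$ lies in one of the four balls. Let $x_k$ belong to block $j$, and let $z$ be a point of its search ray in one of the balls. The ray does not meet the balls behind $x_k$, so there are three cases.

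Suppose that $z$ is in the ball of $x_k$. The slope of $f$ at $x_k$ along the unit direction is $-1/\|p_k\|$, and $\|p_k\|\geqslant\|P_{j-1}\|=1/(4t)$. By (17) and (15),

$$f(z)\geqslant f_k-8t^2/M>f_{k+1}.$$

Suppose that $z$ is in the ball of $x_{k+1}$. Since $g_{k+1}^Tp_k=0$, inequality (17) gives $f(z)>f_{k+1}$ unless $z=x_{k+1}$.

Finally, suppose that $z$ is in the ball of a later iterate $x$. The vector $z-x$ is a combination of directions of block $j$ that precede $x$. Lemma 3(b) gives $\nabla f(x)^T(z-x)=0$, and (14) gives $v_j^Tx=0$. On the first ray of the block, $v_j^Tz=-t$. On the second ray, $z=X_{j,3}+\lambda s_{j,2}$ with $\lambda\geqslant1/2$, so $v_j^Tz\geqslant t/2$. The third ray has no later ball. Thus $\|z-x\|\geqslant t/2$, and

$$f(z)\geqslant f(x)+Mt^2/8>Ct^2\geqslant f_{k+1}.$$

Hence, for large $J$, the point $x_{k+1}$ is the unique global minimizer on its ray. This includes $k=1$, because the initial ray is the part of the ray from $X_{J,3}(q^J)$ along $e_J$ that starts at $x_1$. Lemma 1 and induction complete the proof. □

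The steps in Theorems 1 and 2 stay long. Rule (6) forces $\|x_{k+1}-x_k\|\to0$, so Algorithm 2 needs a different construction.

**Theorem 3** *For all $\delta_1,\rho\in(0,1)$ and $\delta_2>0$, there are a coercive $f\in C^\infty(R^3)$ and $x_1\in R^3$ such that Algorithm 2 is well defined and always takes the CD branch. Its cluster points form the boundary of a regular hexagon, and every one of them, apart from the six vertices, is nonstationary.*

*Proof:* In the CD branch, induction shows that $p_k=d_k/\|g_k\|^2$ satisfies

$$p_k=p_{k-1}-(1+g_k^Tp_{k-1})g_k^\dagger,\qquad g_k^Tp_k=-1.\tag{18}$$

In particular, $p_k=p_{k-1}$ as long as $f$ is affine along the current line, however large the transverse gradient is.

*Step 1: the form of $f$.* In the plane, put

$$e_j=\left(\cos\tfrac{j\pi}3,\ \sin\tfrac{j\pi}3\right),\qquad n_j=\left(\sin\tfrac{j\pi}3,\ -\cos\tfrac{j\pi}3\right).$$

Let $L_j=\{x:n_j^Tx=1+1/j\}$, and let $Z_j$ be the intersection of $L_j$ and $L_{j+1}$. The sides $[Z_{j-1},Z_j]$ have direction $e_j$ and spiral towards a regular hexagon. Let $\psi_j$, with period $6$, be the partition of unity for this hexagon, indexed so that $\psi_j=1$ near $Z_j$. Throughout, $j\geqslant J$, where $J$ is large.

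On $\Gamma_j=[Z_{j-1},Z_j]\cup[Z_j,Z_{j+1}]$, the function $\max\{n_j^Tx,n_{j+1}^Tx\}-1$ takes values in $[1/(j+1),1/j]$. Hence $\Gamma_j$ is at distance at least $4j^{-2}$ from $\Gamma_{j+6},\Gamma_{j+12},\dots$.

By mollification, choose smooth $\chi_j$ with values in $[0,1]$, equal to $1$ within distance $j^{-2}$ of $\Gamma_j$ and supported within distance $2j^{-2}$. Their derivatives of each fixed order grow at most polynomially in $j$. Cutoffs with distinct indices congruent modulo $6$ have disjoint supports.

Let $\omega$ be a bounded smooth function whose zero set is the closure of the union of the discs $\|x-Z_j\|\leqslant j^{-2}$. On the hexagon, $\omega$ vanishes only at the vertices. For $x\in R^2$ and $y\in R$ we shall take

$$f(x,y)=\sum_{j\geqslant J}\psi_j(x)\chi_j(x)\phi_j(x)+y\,\omega(x)+y^2+f_\infty(x),\tag{19}$$

where $f_\infty\geqslant0$ is smooth, coercive, and zero near the spiral. Within distance $O(j^{-3})$ of the side $[Z_{j-1},Z_j]$, the sum in (19) equals $\psi_{j-1}\phi_{j-1}+\psi_j\phi_j$.

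Put $w_j=4e_{j+1}-e_j$. Then $w_j^Te_j=1$, $w_j^Te_{j+1}=7/2$ and $\|w_j\|^2=13$. Fix a smooth function $\Phi$ with $\Phi(0)=0$ and $-1\leqslant\Phi'\leqslant-1/14$, such that $\Phi'=-1$ on $(-\infty,0]$ and $\Phi'=-1/14$ on $[1,\infty)$. Let

$$\phi_J(x)=c_J-4^{-J-1}e_{J+1}^T(x-Z_J),$$

$$\phi_j(x)=c_j+4^{-j}j^{-3}\,\Phi\!\left(j^3w_j^T(x-Y_j)\right)\qquad(j>J).$$

*Step 2: the run.* We choose $Y_j$ and $c_j-c_{j-1}$ in stages $j=J+1,J+2,\dots$, while running the algorithm in the plane $y=0$ from $x_1=Z_J$. For the moment, stage $j$ skips all trial steps longer than $2^{-j/2}$. A common additive constant in the $c_j$ then has no effect on the run.

We show by induction that stage $j$ begins with $p_k=4^je_j$, at a point within $2(j-1)^{-3}$ of $L_j$ and within $O(j^{-3})$ of $Z_{j-1}$. We also show that $\phi_{j-1}$ is affine with slope $-4^{-j}$ along the current ray. These assertions hold for $j=J+1$.

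Let $Y_j$ be the intersection of the current ray with $L_{j+1}$. Then $\|Y_j-Z_j\|=O(j^{-3})$. Put $c_j=\phi_{j-1}(Y_j)$. The functions $\phi_{j-1}$ and $\phi_j$ now agree on the ray up to $Y_j$. Thus $f$ is affine there, and (18) keeps $p_k=4^je_j$.

Near $Y_j$ we have $\omega=0$ and $g_k=4^{-j}\Phi'\,w_j$. By (18),

$$p_k=4^j(e_j+\lambda_kw_j),\qquad -\Phi'\cdot(1+13\lambda_k)=1.$$

Hence $0\leqslant\lambda_k\leqslant1$, and $p_k$ is a convex combination of $4^je_j$ and $4^{j+1}e_{j+1}$. It follows that $w_j^Tp_k\geqslant\|p_k\|$ and $g_k^Tp_{k-1}<0$ throughout the stage. In particular, the CD branch is always taken.

Within one stage, $p_k$ and the second derivatives of $f$ near the iterates are bounded, and $g_k^Tp_k=-1$. So (6) accepts all sufficiently short steps, and the accepted lengths are bounded below. After finitely many steps we reach a first iterate with $w_j^T(x_k-Y_j)\geqslant j^{-3}$. There $\lambda_k=1$, and the stage ends.

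The inequality $w_j^Tp_k\geqslant\|p_k\|$ shows that the path from $Y_j$ to this iterate has length at most $j^{-3}+2^{-j/2}\leqslant2j^{-3}$. Thus it stays in the region where the formula for $g_k$ holds. Since $Y_j\in L_{j+1}$, the induction continues.

*Step 3: completion.* We have $c_{j-1}-c_j=4^{-j}(2/\sqrt3+o(1))$. Choose the additive constant so that $c_j\to0$. Then $c_j$ lies between two positive constant multiples of $4^{-j}$. Every derivative of the series in (19) converges uniformly, so $f$ is smooth. It is also coercive.

The function $\phi_j$ decreases along $\Gamma_j$. On the support of $\chi_j$ we therefore have

$$\phi_j\geqslant c_{j+1}-O(4^{-j}j^{-2})>0.$$

Thus $f\geqslant0$ on the plane $y=0$, which contains all trial points. During stage $j$ we have $f(x_k)=O(4^{-j})$, whereas a skipped step would need a decrease of at least $\delta_22^{-j}$ to satisfy (6). For large $J$, Algorithm 2 itself rejects all skipped steps. The run constructed above is therefore its actual run.

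The step lengths tend to zero, so the cluster set is the whole boundary of the hexagon. There $\partial f/\partial y=\omega$, which is nonzero except at the vertices. □

Powell$^{17}$ recommended a restart, with $\nu=0.2$, whenever

$$|g_k^Tg_{k-1}|\geqslant\nu\|g_k\|^2.\tag{20}$$

**Theorem 4** *Suppose that Assumptions 1 and 2 hold. Consider an infinite run of (1) with $\theta_k=1$, $\beta_k\geqslant0$, and $\beta_k=0$ whenever (20) holds. Suppose that each step minimizes $f$ globally on its ray and also satisfies (2) with a fixed $\delta>\nu>0$. Then (5) holds.*

*Proof:* Exactness gives $g_k^Td_k=-\|g_k\|^2$, so (2) implies $\alpha_k\|g_k\|^2\to0$. Since $\beta_k\geqslant0$, the point

$$x_{k+1}+\alpha_kg_k=x_k+\alpha_k\beta_kd_{k-1}$$

lies on the previous ray. Hence

$$f(x_{k+1}+\alpha_kg_k)\geqslant f(x_k)\geqslant f(x_{k+1})+\delta\alpha_k\|g_k\|^2.$$

Fix $\epsilon>0$ and $\delta'\in(\nu,\delta)$. If $k$ is large and $\|g_k\|\geqslant\epsilon$, then $\alpha_k$ is small, and Assumption 2 gives

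$$g_{k+1}^Tg_k\geqslant(\delta-L\alpha_k/2)\|g_k\|^2\geqslant\delta'\|g_k\|^2.$$

In particular, $\|g_{k+1}\|\geqslant\delta'\epsilon$. A restart at such a point would decrease $f$ by a fixed positive amount, which is impossible for large $k$. So (20) fails at $k+1$, and

$$\|g_{k+1}\|^2>(\delta'/\nu)\|g_k\|^2.$$

The argument can now be repeated indefinitely, contradicting the boundedness of $\nabla f$ on $\Omega$. Thus $\|g_k\|<\epsilon$ for all large $k$. □

**Remark 1** Consecutive gradients are orthogonal in Theorems 1 and 2, so (20) never holds there. For $\nu<\delta\leqslant1/2$, Theorem 1 shows that global minimization cannot be weakened to first local minimization in Theorem 4. Theorem 2 shows that condition (2) cannot be dropped, even for polynomials.

## CONCLUSIONS

The conclusion $\liminf\|g_k\|=0$ cannot be strengthened to $\|g_k\|\to0$ in the classical theorems of Refs. 4–9, or for the spectral HS-CD method of Ref. 10. With exact steps, the failure is shared by every method of the form of Algorithm 1. With global line minimization, it already occurs for a polynomial.

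The examples are nonconvex and use specially chosen starting points, and they do not show that this behaviour is typical. A run with a positive gradient tolerance still stops, as (4) guarantees. What fails is any guarantee that an arbitrary late iterate is nearly stationary. Periodic restarts and angle safeguards fall outside Algorithm 1 and are not covered by these results.
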